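# Exact field equations for dilute decision-making agents in the plane, and a blow-up threshold in shepherding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuum theories of agents that take local decisions usually rest on a mean-field closure. We prove a continuum limit that needs none. Two species of Brownian agents start independently in a planar periodic box of side $L$, in numbers proportional to $L$, and obey finite-range rules that may be nonreciprocal, many-body and of any fixed strength. Their smoothed densities converge uniformly to the solution of a Burgers-type system, for as long as that solution is bounded. The coefficients come from a stationary two-body problem. For the shepherding model of Lama, di Bernardo and Klapp, the limit contains a target current that is absent from mean-field theory. With their interaction parameters, the herder current also has the opposite sign: herders escort targets inward. From uniform initial densities, the limit equations relax at high noise to a hyperbolic-tangent profile. In the escort regime they blow up at the goal in finite time above an explicit threshold, below which Bose–Einstein steady states exist.

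## I. INTRODUCTION

Animals, robots and pedestrians react to the few individuals they can sense, and they often do so with a goal in mind. Such reactions are strong, violate action and reaction, and need not be sums of pair forces. Field equations are the natural tool for predicting the outcome in a large population. Which equations the agents actually obey is a basic question in control theory [3] and in the physics of nonreciprocal matter [4].

Lama, di Bernardo and Klapp [1] posed this question for *shepherding*, in which herders (H) must confine targets (T) near a goal at the origin. All agents diffuse with constant $D$ and repel one another at distance $r$ with strength $k^{\rm SR}(\sigma-r)_+$. A target also flees from each herder with strength $k^{\rm T}(\lambda-r)_+$. A herder that sees at least one target within distance $\xi$ receives the velocity $k^{\rm H}\mathbf u_i$, where

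$$
\mathbf u_i=-\Big(\mathbf H_i-\mathbf T_i^*-\delta\frac{\mathbf T_i^*}{|\mathbf T_i^*|}\Big),\qquad
\mathbf T_i^*=\frac{\sum_j e^{\gamma|\mathbf T_j|}\,\mathbf T_j}{\sum_j e^{\gamma|\mathbf T_j|}}, \tag{1}
$$

and the sums run over the visible targets. Thus $\gamma$ governs the choice of a target, and $\delta$ the position taken behind it. Neglecting correlations, linearizing the weights, dropping the denominator and expanding in gradients, they obtained

$$
\begin{aligned}
\partial_t\rho^{\rm T}&=\nabla\cdot[D^{\rm T}\nabla\rho^{\rm T}+\tilde k^{\rm T}\rho^{\rm T}\nabla\rho^{\rm H}],\\
\partial_t\rho^{\rm H}&=\nabla\cdot[D^{\rm H}\nabla\rho^{\rm H}-v_1\rho^{\rm H}\rho^{\rm T}-v_2\rho^{\rm H}\nabla\rho^{\rm T}].
\end{aligned}\tag{2}
$$

The term $v_1\rho^{\rm H}\rho^{\rm T}$ is their signature of decision-making. It carries herders outward, and the resulting herder gradient confines the targets. The approximations leading to (2) come with no error estimate.

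The standard rigorous routes to a field theory do not apply to (1). Mean-field and moderate-interaction limits require many weak interactions per agent [5,6]. Classical hydrodynamic limits use known invariant measures, either of the dynamics itself [7] or of a reversible dynamics that is weakly perturbed [8,9]. At low density one expects the coefficients to come from a two-body problem. This idea goes back to Smoluchowski and was used formally for hard spheres in [10]. The closest rigorous results we know concern annihilating or coagulating Brownian particles [11,12], where each particle has a number of encounters of order one and reactions remove particles. Shepherding agents survive a diverging number of encounters, can bind into self-propelled groups [13], and have no known invariant measure.

In this work we prove the dilute continuum limit of (1), and of a broad class of local rules, with all microscopic parameters held fixed. To our knowledge this is the first such limit for planar Brownian agents with local nonreciprocal interactions of arbitrary strength. In place of an invariant measure we use a uniform estimate: a fixed number of agents that steer at bounded speed, and only while in contact, cannot remain in contact for long. The limit confirms the form of the coupling proposed in [1], but it gives a different mechanism of containment.

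## II. RESULTS

### A. An exact field theory for local decision rules

Agents of species $A\in\{{\rm T},{\rm H}\}$ move in $(\mathbb R/L\mathbb Z)^2$ according to

$$dX_i=U_i\,dt+\sqrt{2D}\,dB_i ,$$

with independent Brownian motions $B_i$ and progressively measurable velocities $U_i$. Two agents are *neighbors* if their distance is at most a fixed range $R$.

The task is encoded by a unit vector field $e$ on the torus $\mathbb T=[-\frac12,\frac12)^2$. It may be singular on a nonempty finite union $\Sigma$ of points and segments. With $d(x)={\rm dist}(x,\Sigma)$, we require $|e(x')-e(x)|\le C|x'-x|/d(x)$. Let $Q(x)$ be the rotation taking $e_1=(1,0)$ to $e(x)$. We make two assumptions, with all data independent of $L$.

**(A1)** An agent with $n$ neighbors has $|U_i|\le M(n)$, where $M$ is finite and nondecreasing and $M(0)=0$.

**(A2)** There are bounded measurable vector fields $f_{AB}$, vanishing for $|y|>R$, with the following property. If $i\in A$ and $j\in B$ are each other's only neighbors, then for every $x\notin\Sigma$

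$$\big|U_i-Q(x)f_{AB}\big(Q(x)^{-1}(X_j-X_i)\big)\big|\le C\,\frac{|X_i/L-x|+1/L}{d(x)} .$$

Beyond (A1), nothing is assumed about groups of three or more agents. The shepherding model, with $0<\sigma\le\lambda<\xi$, satisfies both assumptions for every $\gamma\in[0,\infty]$. Take $R=\xi$, $e(x)=x/|x|$, and let $\Sigma$ consist of the origin and the boundary of the square. With distances measured to nearest periodic images, $|\mathbf u_i|\le\xi+\delta$, and a single visible target is always the selected one.

The separation $y=X_j-X_i$ of an isolated pair has drift $\beta_{AB}(y)=f_{BA}(-y)-f_{AB}(y)$. The *pair function* $h_{AB}$ is the unique bounded solution (Lemma 1) of

$$2D\Delta h=\nabla\cdot(\beta_{AB}h)\ \text{ in }\mathbb R^2,\qquad h(\infty)=1. \tag{3}$$

Set $w_{AB}=\int f_{AB}\,h_{AB}\,dy$ and $W_{AB}(x)=Q(x)w_{AB}$. The field equations on $\mathbb T$ are

$$\partial_t\rho^A=D\Delta\rho^A-\nabla\cdot\Big(\rho^A\sum_BW_{AB}\,\rho^B\Big). \tag{4}$$

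Take nonnegative Lipschitz initial data $\rho^A_0$ with masses $m_A>0$. A contraction argument gives a unique continuous mild solution on a maximal interval $[0,t_{\max})$. It is nonnegative and $\frac12$-Hölder in time on compact subintervals. It is unbounded if $t_{\max}<\infty$.

Place $N_A=\lfloor m_AL\rfloor$ agents of each species independently, with density proportional to $\rho_0^A(\cdot/L)$. With $P_t$ the kernel of $e^{tD\Delta}$ on $\mathbb T$, define

$$\rho^A_L(x,t)=\frac1L\sum_{i\in A}P_{L^{-4/5}}\big(x-X_i(L^2t)/L\big).$$

This is the empirical density, smoothed over the vanishing length $L^{-2/5}$.

**Theorem 1.** *Assume (A1) and (A2). For every $t_*<t_{\max}$, every $q>0$ and all sufficiently large $L$,*

$$\mathbb P\Big(\max_A\ \sup_{x\in\mathbb T,\ t\le t_*}|\rho_L^A(x,t)-\rho^A(x,t)|>L^{-1/100}\Big)\le L^{-q}.$$

The scaling $N_A\propto L$ is the one at which decisions begin to matter. An agent then has a neighbor for a fraction of order $1/L$ of the time. Over the diffusive time $L^2$, its accumulated drift is comparable with the size of the box.

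### B. Pair correlations move the targets and can reverse the herders

For shepherding, symmetry gives $w_{\rm TT}=w_{\rm HH}=0$, $w_{\rm TH}=-ae_1$ and $w_{\rm HT}=-be_1$ for two numbers $a,b$. Equation (4) becomes

$$
\partial_t\rho^{\rm T}=\nabla\cdot\Big[D\nabla\rho^{\rm T}+a\frac{x}{|x|}\rho^{\rm T}\rho^{\rm H}\Big],\qquad
\partial_t\rho^{\rm H}=\nabla\cdot\Big[D\nabla\rho^{\rm H}+b\frac{x}{|x|}\rho^{\rm T}\rho^{\rm H}\Big]. \tag{5}
$$

A positive coefficient means motion toward the goal. Neither coefficient depends on $\gamma$, and both vanish when $\delta=0$. In this limit, therefore, target selection alone achieves nothing.

The mean-field closure replaces $h$ by $1$. This gives $a=0$ and $b=-\pi\xi^2k^{\rm H}\delta$, the planar version of the $\delta$-term of $v_1$ in [1]. The gradient couplings in (2) are of order $1/L$ in our scaling, so (2) predicts freely diffusing targets. The exact coefficients behave differently.

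**Theorem 2.**

*(a) Every rule of range $R$ satisfying (A1) and (A2) obeys $|w_{\rm HT}-w_{\rm TH}|<8\pi DR$. Conversely, every pair of vectors obeying this inequality is produced by such a rule.*

*(b) In the shepherding model, with positive amplitudes and $\delta>0$, we have $0<a-b<8\pi D\xi$. Moreover:*

- *$b<0<a$ for all large $D$;*
- *if $\delta<(\lambda+\xi)/2$, then $a>b>e^{c/D}$ for some $c>0$ and all small $D$;*
- *$a>490$ and $b>360$ for the values used in the agent simulations of [1], namely $D=\sigma=1$, $k^{\rm SR}=100$, $k^{\rm T}=k^{\rm H}=3$, $\lambda=2.5$, $\xi=5$, $\delta=1.25$.*

Part (a) determines exactly which cross-couplings can be designed with a given sensing range. For the values just listed, the closure gives $a-b=93.75\pi$, while no rule of that range can reach $40\pi$. Part (b) shows that the herder current changes sign as the noise decreases. We call $a,b>0$ the *escort regime*, since both species then drift inward.

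### C. Containment profiles and a herdability threshold

In (5), the combination $z=a\rho^{\rm H}-b\rho^{\rm T}$ solves the heat equation. Suppose that it is initially constant, as it is for the uniform initial conditions of [1]. Then $z=am_{\rm H}-bm_{\rm T}$ at all times, and

$$\partial_t\rho^{\rm T}=\nabla\cdot\big[D\nabla\rho^{\rm T}+\rho^{\rm T}(z+b\rho^{\rm T})\nabla|x|\big]. \tag{6}$$

This has the form of the Kaniadakis–Quarati equation [14] for fermions ($b<0$) or bosons ($b>0$), with the distance to the goal in the role of energy. For $\mu\ge0$ define

$$s_\mu(x)=z\coth\frac{z(|x|+\mu)}{2D},\qquad \Psi=am_{\rm H}+bm_{\rm T}-\int_{\mathbb T}s_0\,dx,$$

with $s_\mu=2D/(|x|+\mu)$ when $z=0$.

**Theorem 3.** *Consider (5) with $a>0$ and with $z$ initially constant. Write $s=a\rho^{\rm H}+b\rho^{\rm T}$.*

*(i) If $b<0$, the solution is global, and $\rho^{\rm T}$ converges uniformly and exponentially fast to*

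$$\frac{z}{2|b|}\Big(1-\tanh\frac{z(|x|-r_0)}{2D}\Big),$$

*where $r_0\in\mathbb R$ is fixed by $m_{\rm T}$.*

*(ii) If $b>0$ and $\Psi<0$, exactly one $s_\mu$ with $\mu>0$ has the mass of $s$. For every bounded solution, $s$ converges to it uniformly and exponentially fast. The solution is bounded whenever $s<s_0$ everywhere at time zero.*

*(iii) If $b>0$ and $\Psi>0$, the solution blows up, with*

$$t_{\max}\le 2\log(1+\sqrt2)\,(am_{\rm H}+bm_{\rm T})/\Psi^2 .$$

*It does so only at the goal: $s(x,t)\le C/|x|$ for all $t<t_{\max}$.*

*(iv) For $b>0$, the condition $\Psi>0$ is equivalent to $m_{\rm H}>m_{\rm H}^c(m_{\rm T})$. The function $m_{\rm H}^c$ is strictly decreasing, and*

$$m_{\rm H}^c\sim\frac{\pi^3D^2}{3ab\,m_{\rm T}}\qquad\text{as }m_{\rm T}\to0 .$$

Theorem 1 transfers these statements to the agents at every fixed time before $t_{\max}$. In case (iii), given any level, there is a time at which $\rho_L^{\rm T}$ exceeds that level near the goal with probability tending to one. The profile in (i) has the functional form used as a fit in [1]. Here it is exact, with interface width $2D/z$. By (iv), fewer targets require more herders to reach the threshold. The same trend was found numerically at low density in [2], for a related model and a different criterion of success.

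## III. DISCUSSION

Theorem 1 reduces a strongly interacting nonreciprocal population to a linear equation for two agents. It shows that a bilinear current of the type introduced in [1] is the leading macroscopic effect of a goal-directed rule at low density. For shepherding, containment comes from a second such current, acting on the targets. A herder is more often behind its target than in front of it, and a factorized closure discards exactly this information.

Blow-up for bosonic Fokker–Planck equations with quadratic energy has been studied by a virial argument [15] and for isotropic solutions [16]. Our proof of Theorem 3(iii) uses the virial idea of [15], applied to the excess over the critical profile.

The results have three limits.

1. They are asymptotic, and the rate $L^{-1/100}$ is not optimized. The simulations in [1] have about five targets per sensing disc and are not dilute. We make no claim about them.
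2. The agents are not described after blow-up. In particular, we do not prove that a positive fraction of them gathers at the goal.
3. For uniform data, the sufficient condition in Theorem 3(ii) is $am_{\rm H}+bm_{\rm T}<z\coth(z/(2\sqrt2D))$. We do not exclude blow-up when this fails but $\Psi\le0$.

Selection requires two visible targets, so we expect $\gamma$ to enter through a cubic current at higher density. Deriving that term remains open.

## IV. METHODS

### A. The two-body problem

**Lemma 1.** *Let $\beta$ be bounded and measurable with compact support, and let $\mathcal L=2D\Delta+\beta\cdot\nabla$. Then (3) has a unique bounded weak solution $h$. It is positive and belongs to $W^{1,p}_{\rm loc}$ for all $p<\infty$. For each bounded, compactly supported $g$ there is $\chi\in\bigcap_{p<\infty}W^{2,p}_{\rm loc}$ with $\mathcal L\chi=g$ and*

$$\Big|\chi(y)-\frac{\int gh}{4\pi D}\log|y|\Big|\le\frac C{|y|},\qquad|\nabla\chi(y)|\le\frac C{1+|y|}. \tag{7}$$

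*Proof.* Project the plane stereographically onto the sphere. Up to the conformal factor, $\mathcal L$ becomes $2D$ times the spherical Laplacian plus a bounded drift that vanishes near the pole. Such an operator is Fredholm of index zero from $W^{2,p}$ to $L^p$ for $p>2$, and its kernel consists of the constants. The kernel of its adjoint is spanned by a positive $W^{1,p}$ invariant density [17, Ch. 1].

The conformal factor cancels against the area element, so this density, normalized at the pole, solves (3). A bounded solution of (3) is harmonic near the pole and extends across it, which gives uniqueness.

Let $\chi_0$ be smooth and equal to $\log|y|$ for large $|y|$. Then $\mathcal L\chi_0$ has compact support, and Green's formula gives $\int h\,\mathcal L\chi_0=4\pi D$. With $c=\int gh/(4\pi D)$, the function $g-c\mathcal L\chi_0$ is orthogonal to $h$. It therefore equals $\mathcal L\chi_1$, where $\chi_1$ is harmonic near the pole and can be taken to vanish there. Set $\chi=c\chi_0+\chi_1$. ∎

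### B. Small groups cannot remain in contact

**Lemma 2.** *Let $K$ agents in $\mathbb R^2$ satisfy $dX_i=U_i\,dt+\sqrt{2D}\,dB_i$, where $U_i$ is progressively measurable, $|U_i|\le M$, and $U_i=0$ when $i$ has no neighbor. Let $I(t)$ be the time in $[0,t]$ during which some two agents are neighbors. For $0<\alpha<\frac12$ there is $C=C(K,M,R,D,\alpha)$ such that, for every initial configuration, all $t\ge1$ and all $j\in\mathbb N$,*

$$\mathbb E\,I(t)\le Ct^\alpha,\qquad \mathbb P\big(I(t)>2jCt^\alpha\big)\le2^{-j}.$$

*Proof.* The hypotheses persist under conditioning at a stopping time. The second bound thus follows from the first by Markov's inequality, on restarting whenever $I$ reaches a multiple of $2Ct^\alpha$.

We prove the first bound by induction on $K$, the case $K=1$ being trivial. Let $Y=(X_i-\bar X)_i$ be the configuration relative to its center of mass, and let $r=|Y|$. The vector $Y$ moves in a space of dimension $2(K-1)\ge2$, where

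$$\Delta r^{2\alpha}\ge4\alpha^2r^{2\alpha-2}.$$

The diameter of the group is at least $r/\sqrt K$. Projecting onto the direction of a diameter, we can split the agents into two nonempty subgroups at distance at least $4\varepsilon r$, where $\varepsilon=\frac14K^{-3/2}$.

From a configuration with $r\ge s$, a *step of size $s$* runs until $Y$ has moved by $\varepsilon s$ or time $s^2$ has passed. There are constants $c$ and $s_*$ such that the following hold for $s\ge s_*$, conditionally on the past.

1. *The mean contact time in the step is at most $Cs^{2\alpha}$.* The subgroups remain at distance at least $2\varepsilon s>R$. Apply the induction hypothesis to each, with its drift switched off after the step.

2. *The step lasts at least $cs^2$ with probability at least $\frac12$.* For small $c$, the Brownian part of $Y$ stays within $\varepsilon s/3$ up to time $cs^2$ with probability at least $\frac34$. The drift part has mean total variation at most $Cs^{2\alpha}=o(s)$.

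3. *If $s=r$, the mean increase of $r^{2\alpha}$ is at least $c's^{2\alpha}$.* By Itô's formula and the previous two points, it is at least $c''s^{2\alpha-2}s^2-Cs^{2\alpha-1}s^{2\alpha}$, and $2\alpha<1$.

Now fix $s\ge2s_*$, and proceed as follows while $r<s$. If $r\ge s_*$, take a step of size $r$. If $r<s_*$, wait until $r=2s_*$. This wait has bounded mean because the drift is bounded, and it increases $r^{2\alpha}$ by at least a positive constant.

In each case the mean contact time is at most $C$ times the mean increase of $r^{2\alpha}$, and that mean increase is bounded below by a positive constant. Since $r\le2s$ throughout, summing shows that the procedure ends almost surely, with total mean contact time at most $Cs^{2\alpha}$.

Once $r\ge s$, take one step of size $s$. The whole cycle has mean contact time at most $Cs^{2\alpha}$, and it lasts at least $cs^2$ with conditional probability at least $\frac12$. Choose $s=\max(2s_*,\sqrt{t/c})$ and repeat the cycle. On average at most two cycles begin before time $t$, so $\mathbb E\,I(t)\le Ct^\alpha$. ∎

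### C. Derivation of the field equations: proof of Theorem 1

A density bound on large scales prevents crowding on small scales. Lemma 2 then makes the agents almost Brownian, which lets us compute the current. The current in turn recovers the density bound.

**Scales.** We use microscopic units and set

$$k=\lceil L^{0.22}\rceil,\quad \tau=L^{1.2}/k\asymp L^{0.98},\quad \ell=L^{0.491},\quad\eta=0.001,\quad t_n=n\tau .$$

Thus $\sqrt\tau\ll\ell\ll L^{1/2}\ll\sqrt{k\tau}$, where $L^{1/2}$ is the typical distance between agents. *Window $n$* is the interval $[t_n,t_{n+1}]$, for $0\le n\le n_*=\lceil L^2t_*/\tau\rceil+k+1$. A quantity is *negligible* if it is $O(e^{-L^c})$ for some $c>0$. Constants may depend on $q$, $t_*$ and the data, but not on $L$.

Let $p_t$ be the heat kernel of $D\Delta$ on the box. For $t\le CL^2$ and $j\le3$ we use the Gaussian bounds

$$p_t\le C/t,\qquad|\nabla^jp_t|\le Ct^{-j/2}p_{2t},\qquad p_t(x+y)\le Cp_{2t}(x)\ \text{ if }|y|\le\sqrt t. \tag{8}$$

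Let $\mathcal F_n$ be the past at time $t_n$. For $n<0$, put $t_n=0$ and let $\mathcal F_n$ be trivial. Define the *reference positions*

$$Z_i^n=X_i(t_{n-k})+\sqrt{2D}\,\big(B_i(t_n)-B_i(t_{n-k})\big).$$

They are independent given $\mathcal F_{n-k}$. Let $\nu_n^A/L$ be the sum of their conditional densities over $i\in A$. For $n<k$ we have $\nu_n^A\le\sup\rho_0^A$. For $n\ge k$,

$$\nu_n^A(x)=L\sum_{i\in A}p_{k\tau}(x-X_i(t_{n-k}))=\rho_L^A(x/L,\,t_{n-k}/L^2).$$

Let $\rho_*-1$ bound the solution of (4) on a fixed interval slightly longer than $[0,t_*]$. Let $n_0$ be the first $n\le n_*$ at which some $\nu_n^A$ exceeds $\rho_*$ somewhere, with $n_0=n_*+1$ if there is none. Then $n_0\ge k$ and $\{n<n_0\}\in\mathcal F_{n-k}$.

**Step 1: absence of crowding.** For a large integer $K$, define three events.

- $\mathcal C_n$: at time $t_n$, every ball of radius $K\ell$ contains at most $K$ agents.
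- $\mathcal W_n$: in window $n$, every agent has $\int|U_i|\,dt\le L^\eta$, and its Brownian displacement stays below $\ell/8$.
- $\mathcal E_n=\mathcal C_n\cap\mathcal W_{n-k}\cap\dots\cap\mathcal W_{n-1}$, with negative indices omitted.

On $\mathcal E_n$,

$$|X_i(t_n)-Z_i^n|\le kL^\eta\le L^{1/4}. \tag{9}$$

Link two agents if they are within $\ell$ at time $t_n$, and call the connected components *clusters*. On $\mathcal C_n$, each cluster has at most $K$ members and can be lifted to the plane. Let $\zeta$ be the first time in the window at which some agent has moved by $\ell/4$, or $t_{n+1}$ if there is none.

Before $\zeta$, agents of different clusters are not neighbors. Apply Lemma 2 to each cluster, with $M=M(K)$, $\alpha=\eta/2$ and the drift switched off after $\zeta$. Except with negligible conditional probability, $\int_{t_n}^\zeta|U_i|\le L^\eta$ for all $i$. The Brownian condition also fails with negligible probability, because $\ell^2/\tau\asymp L^{0.002}$. Together these force $\zeta=t_{n+1}$. Hence

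$$\mathbb P(\mathcal W_n^c\mid\mathcal F_n)\ \text{ is negligible on }\mathcal C_n. \tag{10}$$

Suppose that $n<n_0$, that all earlier $\mathcal W_m$ hold, and that $\mathcal C_n$ fails. Inequality (9) still holds, so $K+1$ reference positions lie in one of $O(L^2)$ fixed balls of radius $(K+2)\ell$. By conditional independence this has probability at most

$$CL^2(\ell^2/L)^{K+1}=CL^{2-0.018(K+1)}.$$

Fix $K$ so that this is at most $L^{-q-20}$ for large $L$, and sum over the first index at which $\mathcal C_n$ or $\mathcal W_n$ fails. All these events then hold for $n<n_0$, except with probability at most $2L^{-q-18}$. By Markov's inequality, except with probability at most $2L^{-q-6}$ we also have

$$\mathbb P(\mathcal E_n^c\mid\mathcal F_{n-k})\le L^{-10}\quad\text{for all }n<n_0. \tag{11}$$

Finally, (8) shows that on $\mathcal C_n\cap\mathcal W_n$, throughout window $n$,

$$\sum_ip_t(x-X_i)\le C\ell^{-2}\qquad(\ell^2\le t\le CL^2). \tag{12}$$

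**Step 2: the drift of an isolated pair.** Fix a window $m$. Write $X_i=X_i(t_m)$ and $\Delta_i=\int_{t_m}^{t_{m+1}}U_i\,dt$, and let

$$G=\int_{L^{0.7}}^{\tau}p_{2s}\,ds .$$

Then $0\le G\le C\log L$ and $|\nabla G|\le CL^{-0.35}$. Also $G(y)$ is negligible for $|y|\ge\ell/2$.

On $\mathcal C_m$, let $\{i,j\}$ be a cluster with $i\in A$ and $j\in B$. Suppose that $y=X_j-X_i$ has $|y|\ge L^{0.4}$ and that $d(X_i/L)\ge L^{-0.1}$. We claim that

$$\mathbb E[\Delta_i1_{\mathcal W_m}\mid\mathcal F_m]=W_{AB}(X_i/L)\,G(y)+O(L^{-0.39}). \tag{13}$$

Rotate coordinates so that $e(X_i/L)=e_1$, and let $Y_t$ be the separation of the pair. By (A2), before $\zeta$ the two velocities are $f_{AB}(Y)$ and $f_{BA}(-Y)$, up to errors $O(L^{-0.4})1_{|Y|\le R}$. The mean contact time is at most $L^\eta$. Take $\chi$ from Lemma 1, componentwise, with $g=f_{AB}$. Itô's formula for $W^{2,p}$ functions [18, §2.10] gives

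$$\mathbb E\Big[\int_{t_m}^\zeta U_i\,dt\,\Big|\,\mathcal F_m\Big]=\mathbb E[\chi(Y_\zeta)\mid\mathcal F_m]-\chi(y)+O(L^{\eta-0.4}).$$

By (10), the complement of $\mathcal W_m$ contributes negligibly. On $\mathcal W_m$ we have $|Y_\zeta-y-\Xi|\le2L^\eta$, where $\Xi$ is Gaussian with covariance $4D\tau$ times the identity. The gradient bound in (7) lets us replace $Y_\zeta$ by $y+\Xi$ at mean cost $O(L^\eta\tau^{-1/2})$. The first bound in (7) lets us replace $\chi$ by $w_{AB}\log|\cdot|/(4\pi D)$ at cost $O(|y|^{-1}+\tau^{-1/2})$. Since $\Delta\log|y|$ is $2\pi$ times a Dirac mass,

$$\mathbb E\log|y+\Xi|-\log|y|=4\pi D\int_0^\tau p_{2s}(y)\,ds,$$

up to negligible periodic images. Times $s<L^{0.7}$ contribute negligibly because $|y|\ge L^{0.4}$. This proves (13).

**Step 3: the current in one window.** Fix $x$ and $t\in[k\tau,CL^2]$. Put $\varphi=(\nabla p_t)(x-\cdot)$ and $\varphi^*=t^{-1/2}p_{4t}(x-\cdot)$, and define

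$$S_m=L\,1_{\mathcal E_m\cap\mathcal W_m}\sum_{i\in A}\varphi(X_i)\cdot\Delta_i .$$

By (12),

$$|S_m|\le CL^{1+\eta}\ell^{-2}t^{-1/2}=CL^{0.019}t^{-1/2}. \tag{14}$$

We show that if $k\le m<n_0$ and the bound in (11) holds at $m$, then

$$\mathbb E[S_m\mid\mathcal F_{m-k}]=\frac\tau L\Big[\int\varphi\cdot\sum_BW_{AB}(\cdot/L)\,\nu_m^A\nu_m^B+O\big(L^{-0.015}t^{-1/2}+L^{0.453}t^{-3/4}\big)\Big]. \tag{15}$$

Write $Z_i=Z_i^m$ and

$$\Gamma_i=\sum_B\ \sum_{j\in B,\,j\ne i}W_{AB}(Z_i/L)\,G(Z_j-Z_i).$$

Let $N_i$ and $N_i'$ count the other reference positions within distances $3\ell$ and $2L^{0.4}$ of $Z_i$. Let $\psi$ be the indicator of the set $\{d(\cdot/L)\le2L^{-0.1}\}$. On $\mathcal E_m$,

$$
\begin{aligned}
&\big|\varphi(X_i)\cdot\mathbb E[\Delta_i1_{\mathcal W_m}|\mathcal F_m]-\varphi(Z_i)\cdot\Gamma_i\big|\\
&\qquad\le C\varphi^*(Z_i)\Big[L^{-10}+L^{-0.1}N_i+L^\eta\big(N_i(N_i-1)+N_i'+N_i\psi(Z_i)\big)\Big].
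\end{aligned}\tag{16}
$$

To check this, use (9) and distinguish three cases.

- If $N_i=0$, then $i$ is alone in its cluster. So $\Delta_i=0$ on $\mathcal W_m$, and $\Gamma_i$ is negligible.
- If $N_i=1$ and $N_i'=\psi(Z_i)=0$, the cluster of $i$ has at most two members. If it has one, both terms are again negligible. If it has two, (13) applies. Replacing $X$ by $Z$ then changes $G$ by $O(L^{-0.1})$, $W_{AB}$ by $O(L^{-0.65})$ and $\varphi$ by $O(L^{-0.35}\varphi^*)$.
- Otherwise use $|\Delta_i|\le L^\eta$ on $\mathcal W_m$, together with $|\Gamma_i|\le CN_i\log L+L^{-10}$.

Now condition on $\mathcal F_{m-k}$ and $Z_i$. The other reference positions are independent, with total density at most $2\rho_*/L$. Therefore

$$\mathbb EN_i\le CL^{-0.018},\qquad\mathbb EN_i(N_i-1)\le CL^{-0.036},\qquad\mathbb EN_i'\le CL^{-0.2}.$$

Since $\tau/L\asymp L^{-0.02}$, the bracket in (16) has mean at most $C(\tau/L)(L^{-0.015}+L^{0.003}\psi(Z_i))$. Moreover $\int\varphi^*=t^{-1/2}$, and because $\Sigma$ is a finite union of points and segments,

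$$\int\varphi^*\psi\le Ct^{-1/2}\min(1,L^{0.9}t^{-1/2})\le CL^{0.45}t^{-3/4}.$$

Summing (16) over $i$ and multiplying by $L$ thus gives the error stated in (15).

In the main term, the factor $1_{\mathcal E_m}$ can be dropped, by (11) and the bound $|\Gamma_i|\le CL\log L$. Independence gives

$$L\sum_{i\in A}\mathbb E[\varphi(Z_i)\cdot\Gamma_i\mid\mathcal F_{m-k}]=\frac1L\int\varphi\cdot\sum_BW_{AB}(\cdot/L)\,\nu_m^A\,(G*\nu_m^B)+O(k^{-1}t^{-1/2}).$$

The error comes from the omitted terms $j=i$, for which $G*p_{k\tau}\le C/k\le C(\tau/L)L^{-0.2}$. Finally, (8) gives

$$|\nabla\nu_m^B|\le C(k\tau)^{-1/2}\,p_{k\tau}*\nu_m^B\le C(k\tau)^{-1/2},$$

so that $G*\nu_m^B=\tau[\nu_m^B+O(L^{-0.11})]$. This proves (15).

**Step 4: a closed equation.** Fix $k\le n\le n_*$ and $x$. Itô's formula for $p_{t_n-s}(x-X_i(s))$ gives

$$\nu_n^A(x)=L\sum_{i\in A}p_{t_n}(x-X_i(0))+\mathcal M-L\sum_{i\in A}\int_0^{t_{n-k}}\nabla p_{t_n-s}(x-X_i(s))\cdot U_i\,ds,$$

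where $\mathcal M$ is a stochastic integral. We estimate the three terms on the event that $n\le n_0$ and the conclusions of Step 1 hold. Each estimate fails with at most negligible probability.

The first term is a sum of independent nonnegative variables, each at most $CL^{-0.2}$, and its mean is bounded. By Bernstein's inequality it equals $p_{t_n}*\rho_0^A(\cdot/L)+O(L^{-0.05})$.

By (8) and (12), the quadratic variation of $\mathcal M$ is at most

$$CL^2\ell^{-2}\int_{k\tau}^\infty s^{-2}ds=CL^{-0.182}.$$

The exponential martingale inequality gives $|\mathcal M|\le L^{-0.05}$.

In the last term, freeze the kernel at the start of each window. This produces $-\sum_{m<n-k}S_m$, with $t=t_n-t_m$ in $S_m$. The bounds (14) sum to $O(L^{0.039})$, and freezing carries the extra factor $\ell/\sqrt{k\tau}=L^{-0.109}$. The resulting error is $O(L^{-0.07})$. By (14), the windows $m<k$ contribute $O(L^{-0.36})$.

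Split the remaining indices into residue classes modulo $k+1$. Since $S_m$ is $\mathcal F_{m+1}$-measurable, the variables $S_m-\mathbb E[S_m|\mathcal F_{m-k}]$ in one class are martingale differences. By (14), the squares of their deterministic bounds sum to at most $CL^{0.038}(k\tau)^{-1}\log L\le L^{-1.1}$. Azuma's inequality bounds the sum over each class by $L^{-1/2}$, and hence the total by $CL^{-0.28}$.

We can now insert (15), whose errors sum to $O(L^{-0.015})$:

$$\nu_n^A=p_{t_n}*\rho_0^A(\cdot/L)-\frac\tau L\sum_{m=k}^{n-k-1}\nabla\cdot\Big(p_{t_n-t_m}*\sum_BW_{AB}(\cdot/L)\nu_m^A\nu_m^B\Big)+O(L^{-0.015}). \tag{17}$$

Take a union bound over $A$, $n$ and a grid of points $x$ of mesh $1/L$. The explicit terms in (17) have Lipschitz constant $O(L^{0.2})$. Hence, with probability at least $1-L^{-q}$, the conclusions of Step 1 hold and (17) holds for all $x$ and all $k\le n\le\min(n_0,n_*)$.

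**Step 5: recovering the density bound.** The functions $\rho^A(\cdot/L,t_n/L^2)$ also satisfy (17). Indeed, (17) is a Riemann sum for the mild form of (4). Discretizing time and omitting the first and last $k$ windows cost $O(\sqrt{k\tau}/L)=O(L^{-0.4})$.

Let $\epsilon_n=\max_A\|\nu_n^A-\rho^A(\cdot/L,t_n/L^2)\|_\infty$. Subtracting the two relations, and using $\nu_m\le\rho_*$ for $m<n_0$, we get

$$\epsilon_n\le CL^{-0.015}+C\frac\tau L\sum_{k\le m<n}(t_n-t_m)^{-1/2}\epsilon_m .$$

Multiply by $e^{-\omega t_n/L^2}$. The weighted kernel has sum at most $C\omega^{-1/2}$, which is below $\frac12$ for a large fixed $\omega$. So $\epsilon_n\le CL^{-0.015}$ up to and including $\min(n_0,n_*)$. For large $L$ this excludes $n_0\le n_*$.

Within one window each agent moves by at most $\ell/4$. By (8) and the bound on $\nu$, the density $\rho_L^A$ then changes by $O(\ell/\sqrt{k\tau})$. The estimate therefore extends to all times up to $L^2t_*$, and Theorem 1 follows. ∎

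### D. The transport coefficients: proof of Theorem 2

Write $h=h_{\rm TH}$ and $\beta=\beta_{\rm TH}$, so that $y=\mathbf H-\mathbf T$, and use polar coordinates $(r,\theta)$. Since $h_{\rm HT}(y)=h(-y)$, we have $w_{\rm HT}-w_{\rm TH}=\int\beta h$.

**Part (a).** For $r>R$ the function $h$ is harmonic, so $h=1+\mathbf p\cdot y/r^2+O(r^{-2})$ for some vector $\mathbf p$. Multiplying (3) by $y$ and integrating over a large disc gives

$$w_{\rm HT}-w_{\rm TH}=4\pi D\,\mathbf p. \tag{18}$$

On the circle $r=R$, the function $h$ is positive with mean $1$, and $\mathbf p$ is twice the mean of $yh$. Hence $|\mathbf p|<2R$.

Conversely, suppose that $y_0=(w'-w)/(8\pi D)$ has $|y_0|<R$. Choose a smooth positive $h$ that equals $(r^2-|y_0|^2)/|y-y_0|^2$ outside a centered disc of radius between $|y_0|$ and $R$. This function is harmonic there, with $\mathbf p=2y_0$. Since $\int\Delta h=0$, there is a smooth $\beta$, supported in $\{r<R\}$, with $\nabla\cdot(\beta h)=2D\Delta h$. Put

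$$f_{\rm TH}=\frac{w\,1_{r\le R}}{\int_{r\le R}h},\qquad f_{\rm HT}(-y)=\beta(y)+f_{\rm TH}(y).$$

Rotate these laws by $Q(X_i/L)$ and sum them over neighbors of the other species. The resulting rule satisfies (A1) and (A2), with $w_{\rm TH}=w$ and $w_{\rm HT}=w'$.

**Part (b).** Define

$$F(r)=k^{\rm T}(\lambda-r)_++k^{\rm SR}(\sigma-r)_+,\qquad F_*=\max_r rF(r),\qquad\kappa=\frac{k^{\rm H}\delta}{2D}.$$

Then $a=\int F(r)\cos\theta\,h\,dy$. The drift $\beta$ vanishes for $r>\xi$, and for $r<\xi$ it equals $-2D\nabla\Phi$, where

$$4D\,\Phi=k^{\rm T}(\lambda-r)_+^2+2k^{\rm SR}(\sigma-r)_+^2+k^{\rm H}|y-\delta e_1|^2 .$$

The function $\Phi+\kappa r\cos\theta$ is radial.

*Dissipation.* The current $J=\beta h-2D\nabla h$ is divergence-free and $O(r^{-2})$ at infinity, so $\int J\cdot\nabla\log h=0$. Consequently

$$\int\frac{|J|^2}h=\int J\cdot\beta=-2D\oint_{r=\xi}\Phi\,J_r=4\pi D^2\kappa\,\mathbf p\cdot e_1=D\kappa(a-b). \tag{19}$$

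If $J$ vanished, $h$ would be constant outside the disc and proportional to $e^{-\Phi}$ inside, and hence discontinuous. So $a>b$, and part (a) gives $a-b<8\pi D\xi$.

*The target current.* Inside the disc, $J_\theta=-(2D/r)(\partial_\theta h+\kappa r\sin\theta\,h)$. Integration by parts in $\theta$ gives

$$a=\mathcal A+\frac1{2D}\int Fr\sin\theta\,J_\theta\,dy,\qquad\mathcal A=\kappa\int Fr\sin^2\theta\,h\,dy .$$

By the Cauchy–Schwarz inequality and (19),

$$a\ge\mathcal A-\sqrt{2\pi\xi F_*\mathcal A}. \tag{20}$$

*A lower bound for $h$.* The function $g=he^\Phi$ solves $\nabla\cdot(e^{-\Phi}\nabla g)=0$ in the disc. Its minimum is therefore attained at a boundary point $(\xi,\theta_0)$. Let $h_0$ be the value of $h$ there.

Near the circle, $h$ is a $W^{2,p}$ function plus a single-layer potential with Hölder density. It is thus $C^1$ up to the circle from each side, and $J_r$ is continuous across it. At the minimum point, $\partial_rg\le0$ from inside. Hence $J_r\ge0$, and so $\partial_rh\le0$ from outside.

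On the circle, $h\ge h_0e^{\kappa\xi(\cos\theta-\cos\theta_0)}$. It follows that the exterior harmonic function

$$v=h-h_0\big(1-\kappa\xi\cos\theta_0+\kappa\xi^2r^{-1}\cos\theta\big)$$

is nonnegative and vanishes at $(\xi,\theta_0)$. Harnack's inequality $v\ge v(\infty)(r-\xi)/(r+\xi)$ gives, at that point,

$$\tfrac12\big[1-h_0(1-\kappa\xi\cos\theta_0)\big]\le\xi\,\partial_rv\le h_0\kappa\xi\cos\theta_0 .$$

Thus $h_0\ge1/(1+\kappa\xi)$. On the circle, $\Phi$ is smallest at $\xi e_1$. Hence $h\ge e^{\Phi(\xi e_1)-\Phi}/(1+\kappa\xi)$ in the disc, and

$$\mathcal A\ge\frac\kappa{1+\kappa\xi}\int Fr\sin^2\theta\;e^{\Phi(\xi e_1)-\Phi}\,dy. \tag{21}$$

*Low noise.* The function $D(\Phi(\xi e_1)-\Phi)$ does not depend on $D$. If $\delta<(\lambda+\xi)/2$, it is positive at $\lambda e_1$, and hence on an open subset of $\{r<\lambda\}$. By (20) and (21), $a$ grows at least exponentially in $1/D$. So does $b>a-8\pi D\xi$.

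*The values of [1].* Restrict (21) to $1\le r\le2$ and $|\theta|\le\pi/3$. There

$$\tfrac43\Phi\le(2.5-r)^2+(r-1.25)^2+1.25r\le3.5625,$$

while $\frac43\Phi(\xi e_1)=14.0625$. The exponential is therefore at least $e^{7.875}>2600$. Also

$$\frac{\kappa}{1+\kappa\xi}>0.18,\qquad\int_1^2Fr^2dr=6.25,\qquad\int_{-\pi/3}^{\pi/3}\sin^2\theta\,d\theta>0.61 .$$

So $\mathcal A>1750$. Since $F_*=107.5^2/412$, we have $2\pi\xi F_*<900$. The right side of (20) is increasing in this range of $\mathcal A$, so $a>490$ and $b>a-40\pi>360$.

*High noise.* The kernel in Lemma 1 is one-dimensional, so $h$ depends smoothly on $\beta/D$. Thus $h=1+h_1/D+O(D^{-2})$ uniformly, where $2\Delta h_1=\nabla\cdot\beta$ and $h_1(\infty)=0$. Inside the disc, $h_1$ is a radial function plus $\frac14k^{\rm H}\delta\,r\cos\theta$. Therefore

$$a=\frac{\pi k^{\rm H}\delta}{4D}\int_0^\lambda Fr^2dr+O(D^{-2}),\qquad b=-\pi\xi^2k^{\rm H}\delta+O(D^{-1}),$$

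which gives $b<0<a$ for large $D$. ∎

### E. Long-time behavior: proof of Theorem 3

Write $r=|x|$. The difference of two bounded solutions of (6) solves an equation $\partial_tv=\nabla\cdot(D\nabla v+\mathbf cv)$ with $\mathbf c$ bounded. The fundamental solution of this equation is positive and preserves mass. Over unit time it lies between two positive constants depending only on $D$ and $\|\mathbf c\|_\infty$ [19].

Ordered solutions therefore stay ordered. Moreover, two uniformly bounded solutions of equal mass approach each other exponentially fast. The lower bound on the kernel gives this in $L^1$, and the upper bound then gives it uniformly.

**(i)** Here $a\rho^{\rm H}+|b|\rho^{\rm T}=z$ bounds both densities. The stated profile has zero flux in (6). As $r_0$ runs over $\mathbb R$, its mass increases from $0$ to $z/|b|>m_{\rm T}$. Convergence follows from the preceding paragraph.

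**(ii)** For $b>0$, equation (6) is equivalent to

$$\partial_ts=\nabla\cdot\big[D\nabla s+\tfrac12(s^2-z^2)\nabla r\big]. \tag{22}$$

Each $s_\mu$ has zero flux. As $\mu$ runs over $(0,\infty)$, its mass decreases from $\int s_0$ to $|z|<am_{\rm H}+bm_{\rm T}$. This gives the unique $\mu$, and bounded solutions converge to $s_\mu$. If $s<s_0$ initially, compactness gives $s\le s_{\mu'}$ initially for some $\mu'>0$, and this bound persists.

**(iii)** For $\mu>0$, the function $v=(s-s_\mu)_+$ is a subsolution:

$$\partial_tv\le\nabla\cdot\big[D\nabla v+(s_\mu+\tfrac12v)\,v\,\nabla r\big].$$

On the torus, $\Delta r^2\le4$ in the sense of distributions. Testing with $r^2$ gives

$$\frac d{dt}\int r^2v\le\int(4D-2rs_\mu)\,v-\int rv^2 .$$

Integrate up to a time $t<t_{\max}$ and let $\mu\to0$, using dominated convergence. Since $rs_0\ge2D$, the excess $v=(s-s_0)_+$ satisfies

$$\int_0^t\!\!\int rv^2\le\int r^2v(\cdot,0)\le\tfrac12(am_{\rm H}+bm_{\rm T}).$$

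Conservation of mass gives $\int v\ge\Psi$ at all times. By the Cauchy–Schwarz inequality, $\int rv^2\ge\Psi^2/\int r^{-1}$, and $\int_{\mathbb T}r^{-1}=4\log(1+\sqrt2)$. This proves the bound on $t_{\max}$.

For the function $C/r$, the bracket in (22) equals $g(r)\nabla r$, where

$$g(r)=(\tfrac12C^2-DC)\,r^{-2}-\tfrac12z^2 .$$

For large $C$ we have $g\ge0$ on $\mathbb T$, and $rg$ is decreasing. So $\nabla\cdot(g\nabla r)\le0$ away from the origin, including its singular part on the boundary of the square. Thus $C/r$ is a supersolution, and we can enlarge $C$ so that it dominates the initial data. On each interval $[0,t]$ with $t<t_{\max}$, it also dominates $s$ on a small disc around the origin. Comparison outside that disc gives $s\le C/r$.

**(iv)** Since $|\partial_z(z\coth cz)|<1$ for every $c>0$, the function $\Psi$ is strictly increasing in both masses. Also

$$\tfrac12\Psi=\min(am_{\rm H},bm_{\rm T})-\Theta(|z|),\qquad\Theta(u)=\int_{\mathbb T}\frac{u\,dx}{e^{u|x|/D}-1}.$$

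The function $\Theta$ is positive and continuous on $[0,\infty)$, and $\Theta(u)\sim\pi^3D^2/(3u)$ as $u\to\infty$. Hence $\Psi$ is negative for small $m_{\rm H}$ and positive for large $m_{\rm H}$. Its unique zero $m_{\rm H}^c$ is strictly decreasing in $m_{\rm T}$.

As $m_{\rm T}\to0$ along the critical curve, $\Theta(|z|)\to0$. So $z\to\infty$ and $z\sim am_{\rm H}^c$. The relation $bm_{\rm T}=\Theta(z)$ then gives the stated asymptotics. ∎
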